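# The Minimax Cost of Attack-resilient Estimation for Linear Time-invariant Systems with Polytopic Input and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a left-invertible linear time-invariant Gaussian system with no invariant zero on the unit circle, whose actuator attack and noise-free state lie in a polytope. The regret of a filter is its excess squared error, over $T$ steps, relative to the steady-state Kalman filter that knows the attack. We give an explicit rational number $\alpha\in[0,1]$ such that the minimax regret has exact order $T^\alpha$ if $\alpha>0$, and is $O(\log^3T)$ if $\alpha=0$. A rank test decides whether $\alpha<1$, and every rational exponent occurs. A bank of Kalman filters attains these bounds within a factor $\log T$.

## I. Introduction

An attacker of a cyber-physical system can send any signal, but physical limits restrict what the actuators and the plant can do. A defender who knows these limits should be able to estimate the state and the attack more accurately. The question is how much accuracy can be gained, and whether the defender can do almost as well as one who is told the attack.

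*Literature review.* Unbiased minimum-variance filters for unconstrained unknown inputs were developed in [2]–[4], and constrained Kalman filtering is surveyed in [5]. Wan, Kim, Hovakimyan and Voulgaris [1] project the unbiased estimates onto input and state inequalities at each step and compare them with the unprojected ones. That comparison does not show what the best filter can achieve. The minimax choice of a projection in static problems is studied in [6].

No and Weissman [7] identify minimax filtering regret in continuous time with a channel capacity, which must then be evaluated for each signal class. Sabag and Hassibi [8] study regret against a noncausal estimator for disturbances of bounded energy.

The closest rate results concern particular classes of scalar signals. Baby and Wang [9] obtain online regret $T^{1/(2N+1)}$, up to logarithms, under a prescribed $\ell^1$ bound on the $N$th difference. Offline risk and entropy bounds are known for monotone, convex and higher-order monotone signals [10], [11]. Signals close to solutions of one unknown differential or difference equation are treated in [12], [13]. To our knowledge, no rate has been determined for a general linear system with a general polytope of constraints.

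*Contribution.* We determine the regret exponent for all time-invariant systems and polytopes satisfying Assumptions 1 and 2 below. The attacker may react to the measurements. No smoothness or budget is imposed on the attack: we derive the budgets that the inequalities imply through the dynamics.

- An explicit formula gives the exponent $\alpha$. For $\alpha>0$, the upper and lower bounds match up to constants (Theorem 1).
- The average cost of not knowing the attack vanishes exactly when the constraints that are tight at every steady state have a transfer matrix of full column rank. The possible exponents are exactly the rationals in $[0,1]$ (Theorem 2).
- If such constraints are relaxed by a small margin $\epsilon$, the cost per step has order $\epsilon^{\kappa_1}$, whenever a second explicit exponent $\kappa_1$ is below one (Theorem 3).

The proofs use several standard ideas: facial reduction [14], adaptive piecewise polynomial approximation [15], prediction by mixtures over a net [16], change-point mixtures [17], and Assouad's method [18].

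Section II states the problem, Section III describes the filter, and Section IV gives the results. Section V contains examples and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The forward shift is $q$, and $\Delta=q-1$. The Euclidean norm of a vector or a finite sequence is $\|\cdot\|$. For a nonzero vector of rational functions, $\operatorname{ord}_\omega$ is the least order of vanishing of its entries at $\omega$, with poles counted negatively. The standard normal distribution function is $\Phi$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the system and the polytope. The horizon is $T\ge2$.

### B. Motivation

The attack estimate of an unbiased filter contains fresh measurement noise at every step, so its cumulative squared error grows linearly.

Now consider a tank with $z_{k+1}=z_k+d_k$, $|z_k|\le1$ and $0\le d_k\le1$. The input and state constraints together force $\sum_kd_k\le2$. This information is not visible at any single time. We seek all information of this kind in a general system, and its value for estimation.

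### C. Problem Statement

The system is
$$x_{k+1}=Ax_k+Gd_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
with state $x_k\in\mathbb R^n$, attack $d_k\in\mathbb R^p$, and independent noises $w_k\sim N(0,Q)$ and $v_k\sim N(0,R)$, where $Q\succeq0$ and $R\succ0$. The noise-free state obeys
$$z_{k+1}=Az_k+Gd_k, \tag{2}$$
and the constraints are
$$\mathcal Bz_k+\mathcal Ad_k\le b,\qquad 0\le k\le T. \tag{3}$$
Separate input and state inequalities, as in [1], are a special case. We constrain $z_k$ because a bounded set cannot almost surely contain a state with fresh Gaussian noise. For a deterministic attack and initial value $z_0$, we have $z_k=\mathbb Ex_k$.

A *trajectory* is a solution of (2). It is *admissible* if it satisfies (3). A *steady state* is a constant trajectory.

**Assumption 1.** The polyhedron in (3) is bounded and contains a steady state. The initial error $x_0-z_0\sim N(0,P)$ is independent of the noises, where $P\succeq0$ solves
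$$P=AP^+A^\top+Q,\quad P^+=(I-LC)P,\quad L=PC^\top\tilde R^{-1},\quad \tilde R=CPC^\top+R.$$

By averaging, a steady state exists whenever arbitrarily long admissible trajectories do. The case $Q=P=0$, in which $x=z$, is included.

**Assumption 2.** The matrix $\begin{bmatrix}\omega I-A&-G\\ C&0\end{bmatrix}$ has rank $n+p$ whenever $|\omega|=1$.

This is weaker than strong detectability, and it does not require $\operatorname{rk}(CG)=p$.

The attacker has a private random variable $U$, independent of the noises and of $x_0-z_0$. It chooses $z_0$ as a function of $U$, and $d_k$ as a function of $(U,y_0,\dots,y_k)$, so that (3) holds almost surely. A filter computes $\hat x_k$ and $\hat d_{k-1}$ from $y_0,\dots,y_k$.

The Kalman filter that knows $z_0$ and the attack has error covariance $P^+$. The *minimax regret* is therefore
$$\mathcal R_T=\inf_{\text{filter}}\ \sup_{\text{attacker}}\ \sum_{k=1}^T\Big(\mathbb E\|x_k-\hat x_k\|^2-\operatorname{tr}P^++\mathbb E\|d_{k-1}-\hat d_{k-1}\|^2\Big).$$

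*The problem is to find the growth rate of $\mathcal R_T$ and a filter that attains it.*

We move the origin to an admissible steady state at which as many inequalities as possible are strict. Then $b\ge0$. By convexity, $b_i=0$ exactly when row $i$ is an equality at every admissible steady state. We call these rows *tight*. Along a trajectory, put
$$f_i(k)=-\mathcal B_iz_k-\mathcal A_id_k,\qquad s_i(k)=b_i+f_i(k).$$
Thus $s_i$ is the slack of row $i$. Since the polytope is bounded, the forms $f_i$ span all linear forms in $(z,d)$.

## III. Algorithm Design

The filter first ignores the attack. It then estimates the mean of the resulting residual and uses that estimate to remove the bias.

### A. Algorithm Statement

The constants $\bar\mu$ and $n_1$, the polynomial matrix $\Xi$, and the prior are specified in Section III-B.

**Algorithm 1.**

1. *Prediction.* Starting from $\bar x_0=0$, compute
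$$\eta_k=\tilde R^{-1/2}(y_k-C\bar x_k),\qquad \bar x_{k+1}=A\bar x_k+AL(y_k-C\bar x_k).$$
2. *Residual mean estimation.* Use the working model that $\eta$ is a sequence drawn from the prior plus standard white Gaussian noise. In that model, compute
$$\hat\mu_k(j)=\Phi^{-1}\big(\Pr[\eta_k(j)>0\mid\eta_0,\dots,\eta_{k-1}]\big)$$
for each coordinate $j$, and clip it to $[-\bar\mu,\bar\mu]$.
3. *Actuator attack estimation.* Set $(\hat\beta_k;\hat d_k)=(\Xi(q)\hat\mu)_{k-n_1}$ for $k\ge n_1$, and zero otherwise.
4. *Measurement update.* Output $\hat d_{k-1}$ and
$$\hat x_k=\bar x_k+L(y_k-C\bar x_k)+(I-LC)\hat\beta_k.$$

### B. Algorithm Derivation

*1) Prediction and measurement update.* Put $F=A(I-LC)$ and define
$$\beta_0=z_0,\quad \beta_{k+1}=F\beta_k+Gd_k,\quad h_k=(\beta_k;d_k),\quad \mu_k=\tilde R^{-1/2}C\beta_k. \tag{4}$$

**Lemma 1.** Under Assumption 1, $h_k$ is bounded uniformly in $k$, $T$ and the attack. Given $(U,y_0,\dots,y_{k-1})$, the vector $\mu_k$ is determined and $\eta_k\sim N(\mu_k,I)$. A filter written as $\hat x_k=\bar x_k+L(y_k-C\bar x_k)+\delta_k$ has regret
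$$\sum_{k=1}^T\mathbb E\big[\|\delta_k-(I-LC)\beta_k\|^2+\|\hat d_{k-1}-d_{k-1}\|^2\big].$$

Let $\bar\mu$ be a uniform bound on the entries of $\mu_k$.

*2) Actuator attack estimation.* The transfer matrices from $d$ to $f$ and to $h$ are
$$S(\lambda)=-\mathcal B(\lambda I-A)^{-1}G-\mathcal A,\qquad H(\lambda)=\begin{bmatrix}(\lambda I-F)^{-1}G\\ I\end{bmatrix}.$$
Both have rank $p$ over $\mathbb R(\lambda)$. A *basis* is a set $\mathcal I$ of $p$ rows with $\det S_{\mathcal I}\not\equiv0$. For $i\in\mathcal I$, let $c_{\mathcal I,i}$ be the column of $S_{\mathcal I}^{-1}$ belonging to row $i$, and put
$$o_\omega(\mathcal I,i)=\operatorname{ord}_\omega(Hc_{\mathcal I,i}).$$

Let $D'$ be a real common denominator of all the vectors $Hc_{\mathcal I,i}$. Let $\chi=\det(\lambda I-A)\det(\lambda I-F)$. Let $\Omega$ consist of $1$ and the zeros of $D'\chi$ on the unit circle. For a sufficiently large integer $r\ge1$, we can fix a real multiple $D$ of $D'\chi$ such that
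$$D=D_0D_1,\qquad D_1=\prod_{\omega\in\Omega}(\lambda-\omega)^r,\qquad |o_\omega(\mathcal I,i)|\le r\quad(\omega\in\Omega),$$
where $D_0$ has no zero on the unit circle. Put $n_1=\deg D_1$.

**Lemma 2.** For every basis and every trajectory,
$$D(q)h=\sum_{i\in\mathcal I}(DHc_{\mathcal I,i})(q)\,f_i. \tag{5}$$
Under Assumption 2, there are real polynomial matrices $\Xi$ and $\Upsilon$, with $\deg\Xi<n_1$, such that
$$q^{n_1}h=\Xi(q)\mu+\Upsilon(q)D_1(q)h. \tag{6}$$

*3) Residual mean estimation.* Put $\rho=4r+2$. The *regressors* are the real and imaginary parts of $k^t\omega^k$, for $\omega\in\Omega$ and $0\le t<\rho$.

Under the *change-point prior*, a new segment starts at each time $k\ge1$ independently with probability $1/T$. On each segment, each coordinate is a linear combination of the regressors with independent $N(0,T^{2\rho})$ coefficients.

Given the last change time, the working model is linear and Gaussian of fixed dimension. Step 2 therefore uses $k+1$ Kalman filters, weighted by Bayes' rule as in [17]. At time $k$ it needs $O(k)$ arithmetic operations and scalar function evaluations.

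## IV. Analysis

### A. Performance Improvement through Constraints

We assign to each row a *depth* $a_i\in\{0,1,2,\dots,\infty\}$. Rows that are not tight have depth $0$. For $t=1,2,\dots$, let $\mathcal N_t$ be the set of rows that have not received a depth below $t$. A *$t$-test* is a trajectory on $k\ge0$ such that
$$\Delta^{t+1-a_j}f_j=0\quad(j\notin\mathcal N_t),\qquad f_j\text{ is a nonnegative constant}\quad(j\in\mathcal N_t).$$
A row $i\in\mathcal N_t$ receives depth $t$ if $f_i>0$ on some $t$-test. Rows that never receive a depth have $a_i=\infty$.

The set $\mathcal N_1$ consists of the tight rows. Every $t$-test is a polynomial in $k$ of degree at most $t$, so each stage consists of linear feasibility problems. The next lemma shows that the depth determines how much slack can be sustained.

**Lemma 3.** Let Assumption 1 hold.

(a) On every admissible trajectory, $\sum_{k=0}^Ts_i(k)\lesssim1$ for each tight row.

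(b) Fix an integer $t\ge0$. For every admissible trajectory, every $M\ge1$, and every interval $J\subset[M,T-M]$ with $|J|\le M$,
$$\sum_{k\in J}|f_i(k)|\le C_tM^{1-\min(a_i,t)}.$$

(c) For every $T$, some admissible trajectory has $s_i(k)\gtrsim T^{-a_i}$ for all $i$ and all $0\le k\le T$. Here $T^{-\infty}=0$.

Define
$$e_\omega(\theta)=\max_{\mathcal I}\ \min_{i\in\mathcal I}\big(a_i+\theta\,o_\omega(\mathcal I,i)\big), \tag{7}$$
$$\kappa=\min\Big\{1,\ \min_{\omega\in\Omega,\ 0\le\theta\le1}\max\{\theta,\,2e_\omega(\theta)\}\Big\},\qquad \alpha=1-\kappa. \tag{8}$$

Informally, $T^{-e_\omega(\theta)}$ is the largest amplitude that the attacker can sustain in pulses of frequency $\omega$ and duration $T^\theta$.

Replacing $a_i$ by $\min(a_i,r+1)$ does not change $\min(e_\omega,1)$ on $[0,1]$, so it does not change $\kappa$. Hence $r+1$ stages of the depth procedure determine $\alpha$.

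**Lemma 4.** Let Assumption 1 hold and let $\alpha<1$. Put $\Lambda=T^\alpha$ if $\alpha>0$, and $\Lambda=\log^3T$ if $\alpha=0$. Every admissible trajectory satisfies $\|D_1(q)h\|\lesssim1$. Moreover, there is a finite list $\mathcal L$ of sequences on $[0,T]$ with the following properties.

(a) $\log|\mathcal L|\lesssim\Lambda$, and the sequence $h$ of every admissible trajectory is within squared distance $O(\Lambda)$ of $\mathcal L$.

(b) Each member is piecewise a combination of the regressors, with coefficients $O(T^\rho)$. It has $O(T^\alpha)$ pieces if $\alpha>0$, and $O(\log^2T)$ pieces if $\alpha=0$.

### B. Regret Analysis

**Theorem 1.** Under Assumptions 1 and 2, for all sufficiently large $T$,
$$\mathcal R_T\asymp T^\alpha\quad\text{if }\alpha>0,\qquad \mathcal R_T\lesssim\log^3T\quad\text{if }\alpha=0.$$
The lower bound holds already for deterministic attacks. Algorithm 1 with the change-point prior has regret $O(T^\alpha\log T)$ if $\alpha>0$, and $O(\log^3T)$ if $\alpha=0$.

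The change-point filter uses neither the depths nor $\alpha$. The sharp upper bound uses a uniform prior on the list of Lemma 4, for which we claim no efficient implementation.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) $\mathcal R_T=o(T)$ if and only if the tight rows of $S$ have rank $p$ over $\mathbb R(\lambda)$. Otherwise $\mathcal R_T\asymp T$.

(b) If $Q\succ0$, then $\alpha$ depends only on $A$, $G$ and the polytope.

(c) The exponent $\alpha$ is rational. Every rational number in $[0,1]$ occurs, even with $C=Q=R=I$, $\operatorname{rk}G=p$, and separate input and state constraints.

The rank test requires some constraints to be exactly tight. The last theorem covers constraints that are only nearly tight. Let $\kappa_1$ be given by (7) and (8) with each $a_i$ replaced by $\min(a_i,1)$.

**Theorem 3.** Let Assumptions 1 and 2 and the rank test of Theorem 2(a) hold, and suppose $\kappa_1<1$. Add $\epsilon$ to every entry of $b$. For all sufficiently small $\epsilon>0$ and all $T\ge1/\epsilon$, the relaxed problem has
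$$\mathcal R_T\asymp T\epsilon^{\kappa_1},$$
with constants independent of $\epsilon$ and $T$.

## V. Examples

In each example the attack is scalar and every entry of $z_k$ is confined to $[-1,1]$. For $p=1$, formula (7) becomes
$$e_\omega(\theta)=\max_{i:\,S_i\ne0}\big(a_i+\theta\operatorname{ord}_\omega(H/S_i)\big).$$

### A. Integrator Chain

Let $\Delta^N\xi=d$, $z=(\xi,\dots,\Delta^{N-1}\xi)$, $y=\xi+v$, $Q=P=0$ and $0\le d\le1$. The row $d\ge0$ has depth $N$, and $e_1(\theta)=N(1-\theta)$. Hence $\alpha=1/(2N+1)$, the exponent familiar from [9]–[11]. It is $1/3$ for the tank and $1/5$ for a double integrator.

Here $\kappa_1=2/(2N+1)$. If the input constraint is changed to $|d|\le1$, no row is tight and $\alpha=1$.

### B. Resonance

Let $0\le d\le1$ drive both a tank $\Delta\zeta=d$ and a double resonator $(q^2-2q\cos\vartheta+1)^2\xi=d$, with $0<\vartheta<\pi$. Take $z_k=(\zeta_k,\xi_k,\dots,\xi_{k+3})$, $C=I$ and $Q=P=0$.

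The row $d\ge0$ has depth $1$. At $\omega=1$ we have $e_\omega=1-\theta$, and at $\omega=\exp(\pm\mathrm i\vartheta)$ we have $e_\omega=\max(0,1-2\theta)$. The resonance determines the rate, and $\alpha=3/5$.

### C. Increasing Attack with Process Noise

Let $z_{k+1}=(z_k(1)/2+d_k,\ d_k)$ and $C=Q=R=I$. Impose $|d_k|\le1$ and $d_k\ge z_k(2)$, so that the attack cannot decrease. The last row has depth $1$ and transfer function $1-1/\lambda$. Thus $e_1=1-\theta$ and $\alpha=1/3$.

## VI. Conclusion

Under Assumptions 1 and 2, the regret exponent is determined by two finite sets of data: the depths of the constraints, and the orders of certain transfer functions on the unit circle. The exact order when $\alpha=0$ is not determined here. Time-varying systems and unbounded polyhedra are also outside these results.

## Appendix

On a trajectory defined on $[0,T]$, an identity between fixed polynomials in $q$ applies at all but the last $O(1)$ times. The signals involved are bounded, so the omitted times add only $O(1)$ to the sums below.

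### A. Proof of Lemma 1

The process $x-z$ is an attack-free copy of (1), independent of $U$, with output $y^0=y-Cz$. By induction, $(U,y_0,\dots,y_k)$ and $(U,y^0_0,\dots,y^0_k)$ generate the same $\sigma$-field $\mathcal F_k$.

Let $\bar x^0$ be the Kalman predictor of $x-z$. By linearity, $\bar x=\bar x^0+\zeta$, where $\zeta_0=0$ and $\zeta_{k+1}=F\zeta_k+ALCz_k$. Comparison with (4) gives $\beta=z-\zeta$. Hence
$$\eta_k-\mu_k=\tilde R^{-1/2}(y^0_k-C\bar x^0_k),$$
which is standard normal and independent of $\mathcal F_{k-1}$. Also,
$$\mathbb E[x_k\mid\mathcal F_k]=z_k+\bar x_k^0+L(y_k^0-C\bar x_k^0)=\bar x_k+L(y_k-C\bar x_k)+(I-LC)\beta_k,$$
with conditional covariance $P^+$. Orthogonality gives the regret formula.

The Riccati equation can be written as $P=FPF^\top+ALR(AL)^\top+Q$. Iterating it gives $\sum_j\|F^jAL\|^2<\infty$. The entries of $F^jAL$ are linear recurrent sequences tending to zero, so they decay exponentially. Since $z$ is bounded, so are $\zeta$ and $\beta$. ∎

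### B. Proof of Lemma 2

Multiplying (2) and (4) by adjugate matrices gives $\chi(q)f=(\chi S)(q)d$ and $\chi(q)h=(\chi H)(q)d$. Since $\sum_{i\in\mathcal I}c_{\mathcal I,i}S_i=I$,
$$\sum_{i\in\mathcal I}(D'Hc_{\mathcal I,i})(q)\chi(q)f_i=(D'\chi H)(q)d=(D'\chi)(q)h.$$
Applying $(D/D'\chi)(q)$ gives (5).

Let
$$\Pi(\lambda)=\begin{bmatrix}\lambda I-F&-G\\ \tilde R^{-1/2}C&0\end{bmatrix},$$
so that $\Pi(q)h=(0;\mu)$. This matrix arises from the one in Assumption 2 by invertible row operations. It therefore has an analytic left inverse near each $\omega\in\Omega$.

Hermite interpolation gives a polynomial matrix $X$ of degree below $n_1$ with $X\Pi\equiv\lambda^{n_1}I\pmod{D_1}$. Since $\Pi$ and $D_1$ are real, we may replace the coefficients of $X$ by their real parts. Taking $\Xi$ to be the second block of $X$ gives (6). ∎

### C. Proof of Lemma 3

For each finite depth $t\ge1$ that occurs, a sum of $t$-tests gives a $t$-test $Z^{(t)}$ on which every row of depth $t$ is positive. On $Z^{(t)}$, the sequence $f_j$ is

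- zero if $a_j>t$;
- a positive constant if $a_j=t$;
- a polynomial of degree at most $t-a_j$ if $a_j<t$.

*Part (c).* Consider the trajectory $\sum_t(\delta/T)^tZ^{(t)}$, with $\delta>0$ small and fixed. On $[0,T]$, a row of depth zero has slack $b_j+O(\delta)$. A row of finite positive depth has slack $(\delta/T)^{a_j}(c_j+O(\delta))$ with $c_j>0$. A row of infinite depth has slack zero. This proves (c).

*A certificate.* Fix $t\ge1$ with $\mathcal N_t\ne\emptyset$, and put $m_j=t-\min(a_j,t-1)$. Let $\mathcal V$ be the space of trajectories on $k\ge0$ with $\Delta^{m_j}f_j=0$ for every $j$. On $\mathcal V$, the sequences $f_i$ with $i\in\mathcal N_t$ are constant.

We claim that if these constants are all nonnegative, then they are all zero. For $t=1$, a small multiple of the trajectory is an admissible steady state, and the claim follows from tightness. For $t\ge2$, add a large multiple of $Z^{(t-1)}$ if depth $t-1$ occurs. This leaves the constants unchanged and produces a $(t-1)$-test, on which all rows of $\mathcal N_t$ vanish.

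Stiemke's lemma states that a subspace meeting the nonnegative orthant only at zero is orthogonal to a strictly positive vector. Hence there are $\pi_i>0$ with $\sum_{i\in\mathcal N_t}\pi_if_i=0$ on $\mathcal V$.

Sequences on $k\ge0$ form the algebraic dual of $\mathbb R[\lambda]^{1\times(n+p)}$. In this pairing, $\mathcal V$ is the annihilator of the submodule generated by its defining equations, including (2). A vector annihilated by the annihilator of a subspace lies in that subspace. There are therefore fixed polynomials $p_j$ such that every trajectory satisfies
$$\sum_{i\in\mathcal N_t}\pi_if_i=\sum_jp_j(q)\Delta^{m_j}f_j. \tag{9}$$

*Part (a).* For $t=1$, the right side of (9) telescopes when summed over time. On the left, $f_i=s_i\ge0$.

*Part (b).* We use induction on $t$. Boundedness gives the case $t=0$, and also handles bounded $M$. In the step to $t$, only rows in $\mathcal N_t$ need a new bound.

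Take a nonnegative cutoff that equals $1$ on $J$, is supported within distance $M/4$ of $J$, and has $j$th differences $O(M^{-j})$ for $j\le t$. Multiply (9) by it and sum by parts. With $J'$ the $M/2$-neighborhood of $J$, we obtain
$$\sum_{i\in\mathcal N_t}\pi_i\sum_Js_i\lesssim\sum_jM^{-m_j}\sum_{J'}|f_j|\lesssim M^{1-t}.$$
The last step applies the induction hypothesis, at scale $M/2$, to $O(1)$ intervals covering $J'$. ∎

### D. Proof of Lemma 4

Replace $a_i$ by $\min(a_i,r+1)$ throughout. Then $e_\omega$ is continuous and piecewise linear, with integer slopes and intercepts. Since $\kappa>0$, definition (8) and continuity give
$$e_\omega(\theta)\ge\kappa/2\qquad(0\le\theta\le\kappa). \tag{10}$$

*Step 1: the part away from $\Omega$.* By (10) at $\theta=0$, some basis consists of tight rows. By (5) and Lemma 3(a), $D(q)h$ has $\ell^1$ norm $O(1)$.

Extend the bounded sequence $D_1(q)h$ by zero to $\mathbb Z$. Its image under $D_0(q)$ still has $\ell^1$ norm $O(1)$. The operator $D_0(q)$ is invertible on $\ell^1(\mathbb Z)$, because $D_0$ has no zero on the unit circle. Thus $D_1(q)h$ has $\ell^1$ norm $O(1)$, and hence $\ell^2$ norm $O(1)$.

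*Step 2: kernels.* For $\omega\in\Omega$, fix a polynomial $E_\omega$ with
$$E_\omega\equiv1\pmod{(\lambda-\omega)^r},\qquad E_\omega\equiv0\pmod{D/(\lambda-\omega)^r}.$$
Fix a smooth $\Psi\ge0$ supported in $[0,2]$ with $\Psi(1)>0$. For $\ell=1,2,4,\dots$, put
$$\sigma_{\omega,\ell}=\frac{\sum_k\Psi(k/\ell)(\lambda/\omega)^k}{\sum_k\Psi(k/\ell)},\qquad \varphi_{\omega,\ell}=E_\omega\big(1-(1-\sigma_{\omega,\ell})^r\big),\qquad \psi_{\omega,\ell}=\varphi_{\omega,\ell}-\varphi_{\omega,2\ell}.$$
Since $\sigma_{\omega,\ell}(\omega)=1$, the polynomial $\varphi_{\omega,\ell}$ satisfies the same congruences as $E_\omega$. Hence $D$ divides $\psi_{\omega,\ell}$ and $(\lambda-\omega)^\rho\varphi_{\omega,\ell}$. Also, $D_1$ divides $\varphi_0=1-\sum_\omega\varphi_{\omega,1}$.

For fixed $j\ge0$, smoothness of $\Psi$ shows that $(\lambda-\omega)^j\sigma_{\omega,\ell}$ has coefficients $O(\ell^{-j-1})$. The same holds for $(\lambda-\omega)^j\varphi_{\omega,\ell}/E_\omega$, because $\varphi_{\omega,\ell}/E_\omega$ is $\sigma_{\omega,\ell}$ times a polynomial whose coefficients have bounded $\ell^1$ norm.

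For $\psi_{\omega,\ell}/E_\omega$, this bound extends to $j\ge-r$. Indeed, each exact division by $\lambda-\omega$ is a partial summation of $O(\ell)$ coefficients with weights of modulus one.

Write $o=o_\omega(\mathcal I,i)$. The vector $E_\omega Hc_{\mathcal I,i}$ equals $(\lambda-\omega)^o$ times a fixed polynomial vector. Consequently, for $0\le t\le\rho$,
$$(\lambda-\omega)^t\psi_{\omega,\ell}Hc_{\mathcal I,i}\ \text{ is a polynomial with coefficients }O(\ell^{-t-o-1}). \tag{11}$$
For $t=\rho$, the same holds with $\varphi_{\omega,\ell}$ in place of $\psi_{\omega,\ell}$. Fix a large constant $K$ such that all these polynomials have degree at most $K\ell$.

*Step 3: localization.* Take the maximal dyadic intervals $J\subset[0,T]$ whose distance from $\{0,T\}$ is at least $2K|J|$. They are disjoint, and there are $O(1)$ of each length. They cover all but $O(1)$ times, at which we approximate $h$ by zero.

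Fix such an interval, with $|J|=M$. On $J$,
$$h=\varphi_0(q)h+\sum_{\omega\in\Omega}\Big(\varphi_{\omega,M}(q)h+\sum_{\ell<M}\psi_{\omega,\ell}(q)h\Big). \tag{12}$$
By Step 1, discarding the first term costs $O(1)$ over all the intervals together.

Divide $J$ into dyadic blocks $B$ of length $\ell$. Put $B^+=B+[0,K\ell]$ and
$$X_B=1+\sum_{i:\,a_i\ge1}\frac{M^{a_i}}{\ell}\sum_{B^+}|f_i|,\qquad u_B=\min(1,X_B/M).$$
The sets $B^+$ have bounded overlap, so Lemma 3(b) gives
$$1/M\le u_B\le1,\qquad \sum_B\ell u_B\lesssim1. \tag{13}$$

Every row satisfies $\ell^{-1}\sum_{B^+}|f_i|\lesssim u_B^{a_i}$. If $a_i=0$ or $u_B=1$, this follows from boundedness. Otherwise it follows from $X_BM^{-a_i}\le(X_B/M)^{a_i}$. This inequality uses the fact that a positive depth is at least one. It is what limits the gain from concentrating slack in short bursts.

Fix $\omega$, and define
$$W(u,\ell)=\min_{\mathcal I}\max_{i\in\mathcal I}u^{a_i}\ell^{-o_\omega(\mathcal I,i)},$$
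so that $W(u,u^{-\theta})=u^{e_\omega(\theta)}$ for $0<u\le1$. By (5) and (11), the sequence $g=\psi_{\omega,\ell}(q)h$ satisfies
$$\|((q-\omega)^tg)_k\|\lesssim\ell^{-t}W(u_B,\ell)\qquad(k\in B,\ 0\le t\le\rho). \tag{14}$$
Put $Y_B=\ell u_B^\kappa$. Call $B$ *light* if $Y_B\le1$, and *heavy* otherwise.

*Step 4: light blocks.* On a light block we approximate $g$ by zero. Write $u=u_B$ and $\ell=u^{-\theta}$ with $0\le\theta\le\kappa$. By (10), $W^2\le u^\kappa$.

If $\alpha=0$, then (13) and (14) bound the squared error at each level $\ell$ by $O(1)$. The error norms over all levels therefore sum to $O(\log 2M)$.

If $\alpha>0$, then $\kappa/2$ is not an integer. Thus $e_\omega$ cannot equal $\kappa/2$ on an interval. There are a finite nonempty set $\Theta\subset[0,\kappa]$ and a number $0<\delta\le\alpha/2$ such that
$$e_\omega(\theta)\ge\kappa/2+\delta\operatorname{dist}(\theta,\Theta)\qquad(0\le\theta\le\kappa).$$
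For $\theta_0\in\Theta$, the inequalities $Mu\ge1$ and $\theta_0\le1$ give
$$u^{|\theta-\theta_0|}=\exp\big(-|\log(\ell u^{\theta_0})|\big)\le Mu\,\exp\big(-|\log(\ell/M^{\theta_0})|\big).$$
Since $\kappa+2\delta\le1$, we also have $u^\kappa(Mu)^{2\delta}\le M^\alpha u$. By (13),
$$\sum_{B\text{ light}}\ell\,W(u_B,\ell)^2\lesssim M^\alpha\sum_{\theta_0\in\Theta}\exp\big(-2\delta|\log(\ell/M^{\theta_0})|\big).$$
The square roots of these bounds sum over dyadic $\ell$ to $O(M^{\alpha/2})$.

*Step 5: heavy blocks.* Write $Y=Y_B$. From $o_\omega\ge-r$ and (10),
$$W(u,\ell)\le Y^rW(u,u^{-\kappa})\le Y^ru^{\kappa/2}=Y^{\rho/4}\ell^{-1/2}. \tag{15}$$

Split $B$ evenly into at most $\lceil Y^{1/4}\rceil$ intervals of diameter at most $\ell Y^{-1/4}$. On one of them, with left endpoint $k_0$, replace $\gamma_k=\omega^{-k}g_k$ by its Newton polynomial
$$\sum_{t<\rho}\binom{k-k_0}{t}(\Delta^t\gamma)_{k_0}.$$
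By (14) and (15), the pointwise error is $O(\ell^{-1/2})$. Round the real and imaginary parts of the $t$th coefficient to multiples of $\ell^{-t-1/2}$. This keeps the error $O(\ell^{-1/2})$, and the resulting integers are $O(Y^{\rho/4})$.

The block thus has squared error $O(1)$ and $O(Y^{1/4})$ pieces. It has a self-delimiting description of $O(Y^{1/4}\log 2Y)=O(Y^{1/2})$ bits. At level $\ell$, all three totals are therefore $O(V_\ell)$, where $V_\ell=\sum_{B\text{ heavy}}Y_B^{1/2}$.

Put $\tau=\ell/M^\kappa$. By (13),
$$V_\ell\le\sum_BY_B^{1/\kappa}\lesssim\ell^{\alpha/\kappa}=M^\alpha\tau^{\alpha/\kappa}.$$
By (13) and Jensen's inequality, we also have $V_\ell\lesssim(M/\ell)\tau^{1/2}=M^\alpha\tau^{-1/2}$. Hence, for a constant $C_0$,
$$V_\ell\le\bar V_\ell:=C_0M^\alpha\min(\tau^{\alpha/\kappa},\tau^{-1/2}).$$

It remains to specify which blocks are heavy. There are at most $\bar V_\ell$ of them among $M^\alpha/\tau$ blocks. The usual bound on binomial sums shows that $O(1+\bar V_\ell(1+|\log\tau|))$ bits suffice.

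*Step 6: the top level and summation.* For $g=\varphi_{\omega,M}(q)h$, take $B=J$. Then $1\le Y\asymp M^\alpha$, bound (15) holds, and (14) holds for $t=\rho$. The lower differences are $O(1)$, because $h$ is bounded and the kernel has bounded $\ell^1$ norm. The construction of Step 5 gives squared error $O(1)$ with $O(M^{\alpha/4})$ pieces and $O(M^{\alpha/4}\log2M)$ bits.

Add the approximations of the terms in (12) and take the real part. Error norms, numbers of breakpoints and description lengths are subadditive.

If $\alpha>0$, the sums over levels converge geometrically. The squared error, the number of pieces and the number of bits on $J$ are then all $O(M^\alpha)$. If $\alpha=0$, they are $O(\log^22M)$, $O(\log2M)$ and $O(\log^22M)$, respectively.

Let $\mathcal L$ be the set of all resulting approximations. Summing over the intervals $J$ proves (a) and the piece counts in (b). Finally, all rounded Newton coefficients are $O(1)$. At any time we add $O(\log T)$ polynomials, each with monomial coefficients $O(T^{\rho-1})$. This proves the coefficient bound. ∎

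### E. Proof of Theorem 1

*Upper bound.* If $\alpha=1$, Lemma 1 and clipping give regret $O(T)$ for any prior. Suppose $\alpha<1$. Apply the linear map $h_k\mapsto\mu_k$ to the list of Lemma 4, and call the image $\mathcal L'$.

Let $p_\nu$ be the density of $N(\nu,I)$ on the whole horizon. Let $\mathsf m$ be the marginal density of $\eta$ in the working model. We first check that
$$\mathsf m(\eta)\ge\exp(-\Gamma)\,p_\nu(\eta)\qquad\text{for all }\eta\text{ and all }\nu\in\mathcal L', \tag{16}$$
for a suitable $\Gamma$. For the uniform prior on $\mathcal L'$, we can take $\Gamma=\log|\mathcal L'|\lesssim\Lambda$.

Under the change-point prior, a given partition into $N$ segments has probability at least $T^{-N}/4$. On a segment with regressor matrix $X$, Gaussian integration gives the marginal density
$$\det(I+T^{2\rho}X^\top X)^{-1/2}\,\max_c\ p_{Xc}(\eta)\exp\big(-\|c\|^2/(2T^{2\rho})\big).$$
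The determinant is polynomially bounded in $T$. By Lemma 4(b), inequality (16) holds with $\Gamma\lesssim T^\alpha\log T$ if $\alpha>0$, and with $\Gamma\lesssim\log^3T$ if $\alpha=0$.

By Lemma 1, the true conditional probability of $\eta_k(j)>0$ is $\Phi(\mu_k(j))$. The derivative of $\Phi$ is bounded below on $[-\bar\mu,\bar\mu]$. Pinsker's inequality therefore bounds $\|\hat\mu_k-\mu_k\|^2$ by a constant times the relative entropy of $N(\mu_k,I)$ with respect to $\mathsf m(\cdot\mid\eta_0,\dots,\eta_{k-1})$. Summing over $k$ gives
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\mathbb E\log\frac{p_\mu(\eta)}{\mathsf m(\eta)}.$$

For fixed $\nu$,
$$\log\frac{p_\mu(\eta)}{p_\nu(\eta)}=\|\mu-\nu\|^2+Z_\nu,\qquad Z_\nu=\langle\eta-\mu,\mu-\nu\rangle-\tfrac12\|\mu-\nu\|^2.$$
Because $\mu_k$ is $\mathcal F_{k-1}$-measurable, successive conditioning gives $\mathbb E\exp Z_\nu=1$. Jensen's inequality then gives $\mathbb E\max_{\nu\in\mathcal L'}Z_\nu\le\log|\mathcal L'|$.

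Apply (16) to the member of $\mathcal L'$ nearest to the realized $\mu$. By Lemma 4(a),
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\Gamma+\Lambda.$$
By (6) and $\|D_1(q)h\|\lesssim1$, the estimate $\hat h=(\hat\beta;\hat d)$ satisfies $\|\hat h-h\|^2\lesssim1+\|\hat\mu-\mu\|^2$. Lemma 1 now gives all the upper bounds.

*Lower bound.* Suppose $\alpha>0$. Choose $\omega$ and $\theta$ attaining the minimum in (8), so that
$$\theta\le\kappa<1,\qquad e_\omega(\theta)\le\kappa/2.$$
Temporarily replace infinite depths by a large constant $\bar a$. Choose a basis $\mathcal I$ that maximizes
$$\sum_{i\in\mathcal I}a_i-\theta\operatorname{ord}_\omega\det S_{\mathcal I}.$$
By (7), some $i\in\mathcal I$ of finite depth satisfies
$$a_i+\theta\,o_\omega(\mathcal I,i)\le\kappa/2. \tag{17}$$

Put $c=c_{\mathcal I,i}$. For $j\notin\mathcal I$, Cramer's rule gives $S_jc=\pm\det S_{\mathcal I-i+j}/\det S_{\mathcal I}$. For $j\in\mathcal I$, the product $S_jc$ is $1$ if $j=i$ and $0$ otherwise. Maximality of $\mathcal I$ therefore implies
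$$a_j\le a_i+\theta\operatorname{ord}_\omega(S_jc)\qquad\text{whenever }S_jc\ne0. \tag{18}$$
The right side is bounded independently of $\bar a$. For large $\bar a$, every row of infinite depth thus has $S_jc=0$.

Let $\ell=\lceil\ell_0T^\theta\rceil$, with $\ell_0$ a large constant. Take a nonzero smooth function $\Psi_0$ supported in $[1/4,3/4]$, and put $\phi_k=\omega^k\Psi_0(k/\ell)$. For a fixed polynomial vector $\pi$ of order $o$ at $\omega$, Taylor's formula gives
$$(\pi(q)\phi)_k=\omega^k\ell^{-o}\big(c_\pi\Psi_0^{(o)}(k/\ell)+O(1/\ell)\big),\qquad c_\pi\ne0. \tag{19}$$

Define a pulse by
$$d=T^{-a_i}\ell^r\,(Dc)(q)\phi,\qquad z=T^{-a_i}\ell^r\,\big(D(\lambda I-A)^{-1}Gc\big)(q)\phi.$$
By the choice of $D$, both operators are polynomial, and the pulse is a trajectory. Its signals $f_j$ and $h$ are obtained in the same way from the polynomials $DS_jc$ and $DHc$. For large $\ell_0$, all these signals are supported in $[2,\ell-1]$. Since $\operatorname{ord}_\omega D=r$, relations (17)–(19) give
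$$|f_j|\lesssim T^{-a_j}\quad\text{for all }j,\qquad \|h\|^2\gtrsim T^{\theta-\kappa}.$$
Take the real or the imaginary part of the pulse, whichever has the larger $\|h\|$. Scale it down so that $\|h\|^2=c_0T^{\theta-\kappa}$, where $c_0$ is a small constant.

Add $\lfloor T/\ell\rfloor$ disjoint translates of this pulse, with arbitrary signs, to the trajectory of Lemma 3(c). For small $c_0$, every choice of signs is admissible.

Draw the signs independently and uniformly. The observations $y$ and $\eta$ determine each other. Changing one sign changes the law of $\eta$ by relative entropy $O(c_0)$, because $\theta\le\kappa$. For small $c_0$, Pinsker's inequality shows that every guess of that sign is wrong with probability at least $1/4$.

Given any estimate of $h$, guess each sign by choosing the nearer of the two candidates on the support of its pulse. A wrong guess implies squared error at least $c_0T^{\theta-\kappa}$ there. For large $T$, the expected squared error on $[2,T-1]$ is therefore at least
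$$\tfrac14\lfloor T/\ell\rfloor\,c_0T^{\theta-\kappa}\gtrsim T^\alpha.$$

Finally, write an arbitrary filter as in Lemma 1. It yields the estimates $\hat d_k$ and $\hat\beta_{k+1}=A\delta_k+G\hat d_k$. Their total squared error on $[2,T-1]$ is at most a constant times its regret. Hence $\mathcal R_T\gtrsim T^\alpha$. ∎

### F. Proof of Theorem 2

(a) If the tight rows have rank below $p$, every basis contains a row of depth zero. Then $e_\omega(0)=0$ and $\alpha=1$. Otherwise a basis of tight rows gives $e_\omega(\theta)\ge1-r\theta$, so $\alpha<1$. Theorem 1 gives the claim.

(b) If $Q\succ0$, the form of the Riccati equation in Appendix A gives $\sum_j\|F^j\|^2<\infty$. Then $H$ has no pole on the unit circle. Since $H$ contains an identity block, $o_\omega(\mathcal I,i)=\operatorname{ord}_\omega c_{\mathcal I,i}$. These orders and the depths depend only on $A$, $G$ and the polytope.

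(c) Each $e_\omega$ is either identically infinite or piecewise linear with integer slopes and intercepts. Hence $\kappa$ is rational.

For the converse, fix integers $a\ge1$ and $N\ge2a$. Take two integrators $\Delta\xi=d(1)$ and $\Delta\zeta=d(2)$, with state
$$z_k=(\xi_k,\dots,\xi_{k-N},\zeta_k,\dots,\zeta_{k-N})$$
and $C=Q=R=I$. Confine all entries of $z_k$ and $d_k$ to $[-1,1]$. With $\nabla=1-q^{-1}$, add the two state constraints
$$\nabla^a\zeta_k\pm\nabla^N\xi_k\ge0. \tag{20}$$
The Riccati equation has a solution $P\succeq0$ because $C=I$, and both assumptions hold.

The box rows have depth zero. The rows (20) vanish on polynomial trajectories of degree below $a$, and they are positive constants on $\xi=0$, $\zeta=k^a$. They therefore have depth $a$.

At $\omega=1$, each box row $S_i$ has at most a simple pole. Since $S_ic_{\mathcal I,i}=1$, a basis containing a box row contributes at most $\theta$ to (7). The basis formed by a bound on $\xi_k$ and a bound on $\zeta_k$ contributes exactly $\theta$. The only basis without a box row is (20), and both columns of its inverse have order $1-N$. Thus
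$$e_1(\theta)=\max\{\theta,\ a-(N-1)\theta\}.$$
At every other point of the unit circle, the basis (20) gives $e_\omega\ge a$. The minimum in (8) is attained at $\omega=1$ and $\theta=a/N$, so
$$\alpha=1-2a/N.$$
These numbers exhaust the rationals in $[0,1)$. Removing (20) gives $\alpha=1$. ∎

### G. Proof of Theorem 3

Keep $f$, $S$ and the set of tight rows from the original polytope. Use the values $a_i=1$ for tight rows and $a_i=0$ for the others. The rank test gives $\kappa_1>0$. The relaxed polytopes are uniformly bounded for $\epsilon\le1$, so Lemma 1 holds uniformly in $\epsilon$.

*Lower bound.* In the relaxed problem, the origin has slack $\gtrsim\epsilon^{a_i}$ in row $i$. Use it in place of the trajectory of Lemma 3(c). Construct the pulse of Appendix E with $1/\epsilon$ in place of $T$. It has length $\ell\asymp\epsilon^{-\theta}$ and squared norm $c_0\epsilon^{\kappa_1-\theta}$. For small $\epsilon$ we have $\ell\le T$, and $\lfloor T/\ell\rfloor$ translates give regret $\gtrsim T\epsilon^{\kappa_1}$.

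*Upper bound.* The tight rows now satisfy $f_i\ge-\epsilon$, so $|f_i|\le f_i+2\epsilon$. Summing (9) with $t=1$ over any interval $J$ gives
$$\sum_J|f_i|\lesssim1+\epsilon|J|\qquad(i\text{ tight}). \tag{21}$$
Step 1 of Appendix D, together with boundedness, now gives $\|D_1(q)h\|^2\lesssim1+\epsilon T$.

In Step 3, take the maximal dyadic intervals subject to the additional restriction $|J|\le1/\epsilon$. There are $O(\epsilon T)$ of the largest permitted length and $O(1)$ of each smaller length. On these intervals, (21) replaces Lemma 3(b), and Steps 3–6 apply with $\kappa_1$ in place of $\kappa$.

The squared approximation error and the logarithm of the list size are therefore
$$O\big(\epsilon T\cdot\epsilon^{-(1-\kappa_1)}\big)=O(T\epsilon^{\kappa_1}).$$
Since $1+\epsilon T\lesssim T\epsilon^{\kappa_1}$, the argument of Appendix E with the uniform prior gives regret $O(T\epsilon^{\kappa_1})$. ∎
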